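# The Least Generic Linear System: Sharp Bounds for Robust State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$ estimator recovers the initial state of a linear system exactly when fewer than $1/(2r(X))$ output samples are corrupted, where $r(X)$ is the largest leverage of the regressor matrix. We ask which system of order $n$ makes this guarantee weakest. Among systems with all poles on the unit circle, it is the chain of $n$ integrators, to within half an outlier. Every such system satisfies $r(X)\le n^2/N$ on every horizon $N$. The proof rests on the exact solution of an extremal problem for multiples of a polynomial. Two consequences follow for sums $g$ of $n$ harmonics with arbitrary real frequencies. The best constant in $\|g\|_{L_\infty[0,1]}\le c\|g\|_{L_2[0,1]}$ is exactly $n$, where the known bounds were $n$ and $\pi n/2$. Outside the interval, such sums grow at most at the exponential rate of the Chebyshev polynomials.

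## 1 Introduction

### 1.1 Problem and motivations

Let $(A,C)$ be an observable pair of order $n$. After the response to known inputs has been subtracted, the measured output is

$$y_t=x_t^\top\theta^o+f_t,\qquad x_t=(A^t)^\top C,\qquad t=0,\dots,N-1. \tag{1}$$

Here $\theta^o$ is the initial state, $N>n$, and $\{f_t\}$ is a sparse sequence of errors of any size. Put $X=[x_0\ \cdots\ x_{N-1}]$. Bako and Ohlsson [1] showed that minimizing $\sum_t|y_t-x_t^\top\theta|$ returns $\theta^o$ if the number of errors is below $1/(2r(X))$, where

$$r(X)=\max_t\;x_t^\top(XX^\top)^{-1}x_t .$$

They use $r(X)$ as a measure of genericity of the data. They also caution that the regressors (1) can be poor in this respect, and they leave open how genericity depends on the type of system. We study the unfavorable end of that question: *how large can $r(X)$ be for a system of order $n$, and which system is the worst?*

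**Connection to robust estimation.** Guarantees for the $\ell_1$ estimator often assume random regressors or inputs [2,3]. For state estimation, the conditions of [1,4] must be checked on each system. Our bounds use only the order and the moduli of the poles, and require no separation between poles. For polynomials of degree below $n$, the correctable fraction of an interval is known to be of order $n^{-2}$ [5].

**Connection to exponential sums.** Free responses are exponential sums, so the question is related to Turán's theory [6]. Let $c_n$ be the best constant in

$$|g(0)|\le c_n\|g\|_{L_2[0,1]},\qquad g(t)=\sum_{j=1}^n a_je^{\lambda_jt}.$$

Improving on Halász [7], Kós [8] obtained $c_n\le2n$ for $\operatorname{Re}\lambda_j\ge0$. For imaginary exponents, Erdélyi's paper [9] gives $n\le c_n\le\pi n/2$, with the upper bound credited to Denisov. We know of no better bounds.

For extrapolation, Turán's first main theorem states that, if $\operatorname{Re}\lambda_j\ge0$,

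$$|g(0)|\le\big(2e(a+d)/d\big)^n\max_{[a,a+d]}|g|. \tag{2}$$

Growth close to the observed interval matters in sparse Fourier recovery [10]. For imaginary exponents, Zhang [11] bounds the growth from $[-1,1]$ to a point $s\ge1$ by $n^{O(1)}\exp(O(n\operatorname{arcosh}s))$.

**Contributions of this paper.**

- We find the exact maximum of the leverage of an end sample, and all its maximizers (Theorem 3).
- We bound $r(X)$ for every system with invertible $A$, with optimal coefficients (Theorem 4).
- We prove that $c_n=n$ (Theorem 7).
- We prove the growth bound $n\exp(n\operatorname{arcosh}s)$, which has the optimal constant in the exponent. It replaces $2e$ in (2) by the best possible value $4$, at the price of a factor $n$ (Theorem 9).

The sharp statements about outliers concern the guarantee $1/(2r(X))$. The smallest number of outliers that actually defeats the estimator is determined here only up to a constant factor.

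**Outline of this paper.** Section 2 solves the extremal problem. Section 3 applies it to the estimator. Section 4 treats continuous time, and Section 5 concludes.

### 1.2 Notations

For a complex polynomial $Q$, $\|Q\|$ is the Euclidean norm of its coefficients. It equals the $L_2$ norm of $Q$ for normalized arc length on the unit circle.

Let $P(z)=\sum_jp_jz^j=\prod_{j=1}^n(z-\zeta_j)$. Its Mahler measure is $M(P)=\prod_j\max(1,|\zeta_j|)$. For $L\ge n$ put

$$h_L(P)=\min\{\|Q\|^2:\ Q\text{ is a monic multiple of }P,\ \deg Q=L\},$$

$$H_L=\frac{(L+n)!\,(L-n)!}{(L!)^2}=\prod_{j=1}^n\frac{L+j}{L+1-j}.$$

The $j$-th factor is $1+(2j-1)/(L+1-j)$. Hence

$$H_L\ge1+\frac{n^2}L,\qquad \frac{H_{L+1}}{H_L}=1-\frac{n^2}{(L+1)^2},\qquad \lim_{L\to\infty}L(H_L-1)=n^2. \tag{3}$$

We write $\mathcal E_N(P)$ for the $n$-dimensional space of sequences $g\in\mathbb C^N$ with $\sum_jp_jg_{t+j}=0$ for $0\le t<N-n$. Its leverages are

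$$\ell_t=\max_{0\ne g\in\mathcal E_N(P)}|g_t|^2/\|g\|_2^2 .$$

They are the diagonal entries of the orthogonal projector onto $\mathcal E_N(P)$. If $P$ is the characteristic polynomial of $A$, the rows of $X$ span $\mathcal E_N(P)$, so $r(X)=\max_t\ell_t$. The *chain of integrators* has $P=(z-1)^n$. Its free responses are the polynomials in $t$ of degree below $n$.

## 2 The extremal problem

### 2.1 Reduction to polynomials

Fix a basis of the infinite solutions of the recurrence. Let $G_N$ be its Gram determinant over $t=0,\dots,N-1$.

**Lemma 1 (Leverage of the last sample).** *On the horizon $N=L+1$, with $L\ge n$,*

$$\frac1{1-\ell_L}=h_L(P)=\frac{G_{L+1}}{G_L}.$$

*In particular, every $g\in\mathcal E_{L+1}(P)$ satisfies*

$$|g_L|^2\le\big(h_L(P)-1\big)\sum_{t<L}|g_t|^2. \tag{4}$$

**Proof.** The orthogonal complement of $\mathcal E_{L+1}(P)$ consists of the conjugated coefficient vectors of the multiples $Q=\sum_{t\le L}q_tz^t$ of $P$. Thus $1-\ell_L=\max_Q|q_L|^2/\|Q\|^2=1/h_L(P)$. Deleting the last sample changes the Gram matrix by a rank-one term, and the matrix determinant lemma gives $G_L=(1-\ell_L)G_{L+1}$. Finally, (4) is a rearrangement of $|g_L|^2\le\ell_L\|g\|_2^2$. ∎

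Define

$$\langle F_1,F_2\rangle=\frac1{2\pi}\int_0^{2\pi}\big(F_1\overline{F_2}\,|P|^2\big)(e^{i\vartheta})\,d\vartheta .$$

This is finite also for rational functions with a simple pole at a root of $P$. Put $m=L-n$. Then $h_L(P)$ is the squared norm of the monic orthogonal polynomial of degree $m$. Let $\varphi$ be the corresponding orthonormal polynomial, and let $\varphi^*(z)=z^m\overline{\varphi(1/\bar z)}$. We use three classical facts [12,13].

- **F1.** $\varphi\perp1,\dots,z^{m-1}$ and $\varphi^*\perp z,\dots,z^m$. On the closed unit disc, $\varphi^*$ has no zero and $|\varphi/\varphi^*|\le1$, with equality on the circle.
- **F2 (Szegő recursion).** $h_{L+1}(P)=(1-|\gamma|^2)h_L(P)$, where $\gamma=\langle z\varphi,\varphi^*\rangle$.
- **F3 (Szegő's theorem).** $h_L(P)$ decreases to $M(P)^2$ as $L\to\infty$.

### 2.2 A necessary condition for the worst case

The next lemma is the main step. It bounds $\gamma$ at a worst-case choice of the roots. The integration by parts in its proof is the usual one for semiclassical weights. Maximality is then used to control each of the resulting terms.

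**Lemma 2 (Reflection coefficient at a maximizer).** *If $(\zeta_1,\dots,\zeta_n)$ maximizes $h_L(P)$ subject to $|\zeta_j|\le1$ for all $j$, then $|\gamma|\le n/(L+1)$.*

**Proof.** *Step 1: an identity valid for every $P$.* The derivative of $zP\varphi\,\overline{P\varphi^*}$ along the circle has integral zero. Since $P'/P=\sum_j(z-\zeta_j)^{-1}$, this reads

$$0=\langle z(z\varphi)',\varphi^*\rangle-\langle z\varphi,z(\varphi^*)'\rangle+\sum_{j=1}^n\left[\Big\langle\frac{z^2\varphi}{z-\zeta_j},\varphi^*\Big\rangle-\Big\langle\varphi,\frac{\varphi^*}{z-\zeta_j}\Big\rangle\right].$$

The polynomial $z(z\varphi)'-(m+1)z\varphi$ lies in the span of $z,\dots,z^m$. So by F1 the first term is $(m+1)\gamma$. The second term vanishes, also by F1. On the circle,

$$\frac z{z-\zeta}=1+\frac\zeta{z-\zeta}=\overline{\Big(\frac1{1-\bar\zeta z}\Big)}. \tag{5}$$

Using (5) and $m+1+n=L+1$, we obtain

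$$(L+1)\gamma=\sum_{j=1}^n\tau(\zeta_j),\qquad \tau(\zeta)=\Big\langle\varphi,\frac{\varphi^*}{z-\zeta}\Big\rangle-\zeta\Big\langle\varphi,\frac{\varphi^*}{1-\bar\zeta z}\Big\rangle .$$

It suffices to prove that $|\tau(\zeta)|\le1$ at each root $\zeta$.

*Step 2: simplification of $\tau$.* Set

$$\sigma=\Big\langle\frac\varphi{z-\zeta},\varphi\Big\rangle,\qquad J=\Big\langle\varphi,\frac{\varphi^*}{z-\zeta}\Big\rangle,\qquad b=\frac{\varphi(\zeta)}{\varphi^*(\zeta)}.$$

There is a polynomial $\psi$ of degree below $m$ (zero if $m=0$) such that

$$\varphi-b\varphi^*=(z-\zeta)\psi,\qquad\varphi^*-\bar b\varphi=(1-\bar\zeta z)\psi^*,$$

where $\psi^*=z^{m-1}\overline{\psi(1/\bar z)}$. The second equation is the reversal of the first. Both $\psi$ and $\psi^*$ are orthogonal to $\varphi$. With (5), these two orthogonality relations give

$$\bar bJ=\bar\sigma,\qquad\tau(\zeta)=J-\zeta b\,(1+\zeta\sigma). \tag{6}$$

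*Step 3: use of maximality.* Treat the roots as labelled variables, so that repeated roots can be moved separately. The monic orthogonal polynomial solves a nonsingular linear system and therefore depends smoothly on them. Because it is a minimizer, its variation does not contribute to the first variation of $h_L$. Moving the single root $\zeta$ thus gives

$$dh_L=-2h_L\operatorname{Re}(\sigma\,d\zeta).$$

*Case 1: $|\zeta|=1$.* The tangential derivative vanishes, so $\zeta\sigma$ is real. On the circle, $\operatorname{Re}\frac\zeta{z-\zeta}=-\frac12$. Hence $\zeta\sigma=-\frac12$. Since $|b|=1$, (6) gives $|J|=\frac12$ and $|\tau(\zeta)|\le\frac12+\frac12$.

*Case 2: $|\zeta|<1$ and $b\ne0$.* Now $\sigma=0$. By (6), $J=0$ and $|\tau(\zeta)|=|\zeta b|\le1$.

*Case 3: $|\zeta|<1$ and $b=0$.* Here $\tau(\zeta)=J$, $\varphi=(z-\zeta)\psi$ and $\varphi^*=(1-\bar\zeta z)\psi^*$. From $z\psi=\varphi+\zeta\psi$ and $\varphi\perp\psi$ we get $(1-|\zeta|^2)\langle\psi,\psi\rangle=1$. Since $1-\bar\zeta z=(1-|\zeta|^2)-\bar\zeta(z-\zeta)$ and $\varphi\perp\psi^*$,

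$$J=(1-|\zeta|^2)\Big\langle(z-\zeta)\psi,\frac{\psi^*}{z-\zeta}\Big\rangle .$$

The integrand has modulus $|\psi|^2|P|^2$. Therefore $|J|\le1$. ∎

### 2.3 Solution of the extremal problem

**Theorem 3 (The worst polynomial).** *For every monic $P$ of degree $n\ge1$ and every $L\ge n$,*

$$h_L(P)\le\frac{(L+n)!\,(L-n)!}{(L!)^2}\,M(P)^2 .$$

*Equality holds if and only if $P=(z-\zeta)^n$ with $|\zeta|=1$.*

**Proof.** On the circle, $|z-\zeta|=|\zeta|\,|z-1/\bar\zeta|$ for $\zeta\ne0$. Reflecting the roots that lie outside the disc therefore leaves $h_L(P)/M(P)^2$ unchanged. So we may assume that all roots lie in the closed disc, and then $M(P)=1$.

*Inequality.* Let $\bar h_L$ be the maximum of $h_L$ over this compact set of roots. At a maximizer, F2, Lemma 2 and (3) give

$$\bar h_{L+1}\ge h_{L+1}(P)\ge\Big(1-\frac{n^2}{(L+1)^2}\Big)\bar h_L=\frac{H_{L+1}}{H_L}\,\bar h_L. \tag{7}$$

Hence $\bar h_L/H_L$ is nondecreasing in $L$. By F3 and Dini's theorem, $\bar h_L\to1$. Also $H_L\to1$. It follows that $\bar h_L\le H_L$ for all $L$.

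*Attainment.* Rotating all roots by the same angle does not change $h_L$, so take $P=(z-1)^n$. The monic polynomial of degree $j$ orthogonal on $\{0,\dots,N-1\}$ has squared norm $d_j\prod_{i=-j}^j(N+i)$, with $d_j$ independent of $N$ [12, §2.8]. By Lemma 1,

$$h_L(P)=\frac{G_{L+1}}{G_L}=\prod_{j=0}^{n-1}\frac{L+1+j}{L-j}=H_L .$$

*Uniqueness.* Suppose $h_L(P)=H_L$. Then $P$ is a maximizer, and (7) propagates the equality to every larger index. By Lemma 1 and (3), $G_N\ge cN^{n^2}$ for some $c>0$ and all large $N$.

Now use the basis $\binom tj\zeta^{t-j}$, $0\le j<n_\zeta$, where $n_\zeta$ is the multiplicity of the root $\zeta$. The squared norms of these sequences are $O(N^{2j+1})$ if $|\zeta|=1$, and $O(1)$ if $|\zeta|<1$. Hadamard's inequality gives $G_N=O(N^s)$ with $s=\sum_{|\zeta|=1}n_\zeta^2$. Thus $s\ge n^2$, which forces a single root of multiplicity $n$ on the circle. ∎

For $L=n$, Theorem 3 is the classical inequality $\|P\|^2\le\binom{2n}nM(P)^2$. For general $L$, Lemma 1 shows that the last sample of a system with no pole outside the unit disc has leverage at most $1-1/H_{N-1}$. Among real systems, only those with $P=(z\pm1)^n$ attain this value.

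## 3 Consequences for the $\ell_1$ estimator

For $P(0)\ne0$, measure the distance from marginal stability by

$$\delta=\max\Big\{\sum_{|\zeta_j|>1}\ln|\zeta_j|,\ \sum_{|\zeta_j|<1}\ln\frac1{|\zeta_j|}\Big\}.$$

If $P(0)=0$, then $(1,0,\dots,0)$ is a free response and $r(X)=1$.

**Theorem 4 (Genericity of an arbitrary system).** *Let $P(0)\ne0$ and $N>n$. Then*

$$\max\Big\{\frac nN,\;1-e^{-2\delta}\Big\}\le\max_t\ell_t\le\frac{n^2}N+2\delta. \tag{8}$$

*In particular, every system with all poles on the unit circle satisfies*

$$\frac1{2r(X)}\ge\frac N{2n^2},$$

*whereas the chain of integrators satisfies*

$$\frac1{2r(X)}<\frac N{2n^2}+\frac12 .$$

**Proof.** *Upper bound.* Put $\chi(x)=x/(n^2+2\delta x)$. We claim that for all $g\in\mathcal E_N(P)$ and all $t$,

$$\tfrac12|g_t|^2+\sum_{s<t}|g_s|^2\ge\chi\big(t+\tfrac12\big)|g_t|^2. \tag{9}$$

If $t<n$, this holds because $\chi(t+\frac12)\le(n-\frac12)/n^2\le\frac12$. If $t\ge n$, set

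$$w=\delta+\tfrac12\ln H_t=\delta+\sum_{j=1}^n\operatorname{artanh}\frac{j-1/2}{t+1/2}.$$

Theorem 3 gives $h_t(P)\le e^{2w}$. By (4), the left side of (9) is at least

$$\Big(\frac12+\frac1{e^{2w}-1}\Big)|g_t|^2=\frac{|g_t|^2}{2\tanh w}.$$

Subadditivity of $\tanh$ on $[0,\infty)$ gives $2\tanh w\le2\delta+n^2/(t+\frac12)$. This proves (9).

The reversed sequence obeys the recurrence with roots $1/\zeta_j$, which has the same $\delta$. Add (9) to its reversed version. Since $\chi$ is subadditive,

$$\|g\|_2^2\ge\big[\chi(t+\tfrac12)+\chi(N-t-\tfrac12)\big]|g_t|^2\ge\chi(N)|g_t|^2 .$$

*Lower bound.* The leverages sum to $n$. By Lemma 1 and F3, $\ell_{N-1}\ge1-M(P)^{-2}$. The same argument applied to the reversed sequences bounds $\ell_0$.

*Integrators.* By Theorem 3 and (3),

$$\frac1{r(X)}\le\frac1{\ell_{N-1}}=1+\frac1{H_{N-1}-1}\le1+\frac{N-1}{n^2}.\qquad∎$$

Neither coefficient on the right of (8) can be reduced. For $n^2$, take the integrators and let $N\to\infty$. For the factor $2$, use the lower bound with $N\to\infty$ and then $\delta\to0$. At the favorable end, the value $n/N$ is attained when the poles are distinct $N$-th roots of unity.

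The usual null space argument now gives a guarantee that also covers several outputs and dense noise.

**Corollary 5 (A guarantee from the poles alone).** *Let $y_t=C^\top A^t\theta^o+f_t+e_t\in\mathbb R^p$, with $(A,C)$ observable and $A$ invertible. Put $\bar r=n^2/N+2\delta$. Suppose that at most $k<1/(2\bar r)$ of the vectors $f_t$ are nonzero. Then every minimizer $\hat\theta$ of $\sum_t\|y_t-C^\top A^t\theta\|_2$ satisfies*

$$\sum_t\|C^\top A^t(\hat\theta-\theta^o)\|_2\le\frac2{1-2k\bar r}\sum_t\|e_t\|_2 .$$

*In particular, $\hat\theta=\theta^o$ when all $e_t$ vanish.*

**Proof.** Let $g_t=C^\top A^t(\hat\theta-\theta^o)$. Apply (8) to each coordinate and add. This gives $\max_t\|g_t\|_2^2\le\bar r\sum_t\|g_t\|_2^2$, and hence $\max_t\|g_t\|_2\le\bar r\sum_t\|g_t\|_2$.

Let $S$ be the support of $\{f_t\}$. Comparing the costs of $\hat\theta$ and $\theta^o$ by the triangle inequality yields

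$$\sum_{t\notin S}\|g_t\|_2-\sum_{t\in S}\|g_t\|_2\le2\sum_t\|e_t\|_2 .$$

The left side is at least $(1-2k\bar r)\sum_t\|g_t\|_2$. The last assertion follows from observability. ∎

The order $N/n^2$ cannot be improved, in agreement with [5]. We record an explicit constant.

**Proposition 6 (Failure for the integrators).** *For the chain of $n$ integrators and all large $N$, there is a pattern of at most $3N/n^2$ errors for which $\theta^o$ does not minimize the $\ell_1$ cost.*

**Proof.** Put $m=\lceil n/2\rceil$. With $\mathsf P_j$ the Legendre polynomials, let

$$q(s)=m^{-2}\sum_{j<m}(2j+1)\mathsf P_j(1-2s).$$

Then $q(0)=1$, $q'(0)=-(m^2-1)/2$ and $\int_0^1q^2=m^{-2}$. The polynomial $q$ is orthogonal to lower degrees for the weight $s$ on $[0,1]$, so its roots $s_i$ lie in $(0,1)$. It follows that $q(s)=\prod_i(1-s/s_i)\ge1-m^2s/2$ for $0\le s\le2/m^2$. With $\beta=3/(4m^2)\le3/n^2$,

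$$\frac{\int_0^\beta q^2}{\int_0^1q^2}\ge\frac23\Big(1-\frac{5^3}{8^3}\Big)=\frac{129}{256}>\frac12. \tag{10}$$

Since $\deg q^2<n$, we can write $q(t/N)^2=x_t^\top\eta$ for some $\eta$. Take $f_t=x_t^\top\eta$ on the first $\lfloor\beta N\rfloor$ samples and $f_t=0$ elsewhere. By (10), $\theta^o+\eta$ has a smaller cost than $\theta^o$ when $N$ is large. ∎

## 4 Extension to continuous-time systems

Let $\mathcal E$ be the space of solutions of $\prod_{j=1}^n(\frac d{dt}-\lambda_j)g=0$. The $\lambda_j$ are complex and may be repeated. Put $\delta_\pm=\sum_j\max(\pm\operatorname{Re}\lambda_j,0)$.

### 4.1 Bounds on the observed interval

**Theorem 7 (Sharp Nikolskii inequality).** *For all $g\in\mathcal E$ and $T>0$,*

$$|g(0)|^2\le\Big(\frac{n^2}T+2\delta_-\Big)\int_0^T|g|^2, \tag{11}$$

$$\max_{[0,T]}|g|^2\le\Big(\frac{n^2}T+2\max(\delta_+,\delta_-)\Big)\int_0^T|g|^2. \tag{12}$$

*The constant $n^2$ is optimal for every $n$, even among distinct imaginary exponents.*

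**Proof.** The samples $g(T-jT/L)$, $0\le j\le L$, obey the recurrence with roots $e^{-\lambda_iT/L}$. Its Mahler measure is $e^{\delta_-T/L}$. By (4) and Theorem 3,

$$|g(0)|^2\le\big(e^{2\delta_-T/L}H_L-1\big)\sum_{j<L}|g(T-jT/L)|^2 .$$

Letting $L\to\infty$ and using (3) gives (11). In the same way, (12) follows from (8) applied to the samples $g(jT/N)$.

When all $\lambda_j=0$, the polynomial $g=\sum_{j<n}(2j+1)\mathsf P_j(1-2t/T)$ gives equality. As $\varepsilon\to0$, it is the locally uniform limit of $g\big((e^{i\varepsilon t}-1)/(i\varepsilon)\big)$, which is a sum of $n$ distinct harmonics. ∎

In continuous time the outlier guarantee can be improved by a rearrangement argument, of the kind used for reverse Hölder classes [14].

**Corollary 8 (Corrupted sets of times).** *Let all $\lambda_j$ be imaginary, and put $\kappa=(n^2+1)/2$. For every $g\in\mathcal E$ and every measurable $S\subset[0,T]$,*

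$$\int_{[0,T]\setminus S}|g|\ge\Big(1-\frac{|S|}T\Big)^{\kappa}\int_0^T|g| .$$

*Hence the $L_1$ estimator corrects any integrable error supported on a fraction less than $1-2^{-1/\kappa}$ of the interval.*

**Proof.** Take $T=1$ and $g\ne0$. For $0<c\le\max|g|$, put

$$m(c)=|\{|g|<c\}|,\qquad I_p(c)=\int_{\{|g|<c\}}|g|^p .$$

Each component of $\{|g|<c\}$ has an endpoint at which $|g|=c$. Applying (12) on each component gives $n^2I_2(c)\ge c^2m(c)$. By Fubini's theorem,

$$I_1(c)=\frac{I_2(c)}c+\int_0^c\frac{I_2(s)}{s^2}\,ds\ge\frac1{n^2}\Big(cm(c)+\int_0^cm(s)\,ds\Big)=\frac{2cm(c)-I_1(c)}{n^2}.$$

So $cm(c)\le\kappa I_1(c)$.

Let $g^\uparrow$ be the nondecreasing rearrangement of $|g|$, and let $F(s)=\int_0^sg^\uparrow$. With $c=g^\uparrow(s)$, and since $\kappa\ge1$,

$$F(s)=I_1(c)+c\,(s-m(c))\ge cs/\kappa=sF'(s)/\kappa .$$

Thus $F(s)/s^\kappa$ is nonincreasing, and $F(1-|S|)\ge(1-|S|)^\kappa F(1)$. This proves the inequality. If $(1-|S|)^\kappa>\frac12$, every nonzero response has more than half of its mass outside $S$. Exact recovery then follows as in Corollary 5. ∎

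Together with (10), this places the worst correctable fraction between $1-2^{-2/(n^2+1)}\sim(2\ln2)/n^2$ and $3/n^2$.

### 4.2 Bounds beyond the observed interval

If a burst of errors is detected and discarded, the output must be predicted across it. The next theorem bounds how much an estimation error can grow during such a prediction.

**Theorem 9 (Chebyshev growth).** *Suppose $\operatorname{Re}\lambda_j\le0$ for all $j$. For $g\in\mathcal E$, $T>0$ and $x\ge0$,*

$$|g(T+x)|\le n\,\varrho^{\,n}\Big(\frac1T\int_0^T|g|^2\Big)^{1/2},\qquad\varrho=\exp\operatorname{arcosh}\Big(1+\frac{2x}T\Big).$$

*The factor $n\varrho^n$ cannot be replaced by a number smaller than $\varrho^{n-1}/2$, even for distinct imaginary exponents.*

**Proof.** The last assertion follows from the Chebyshev polynomial of degree $n-1$ on $[0,T]$, approximated as in Theorem 7.

For the inequality, reverse and rescale time. We then have $\operatorname{Re}\lambda_j\ge0$, and we must bound $|g(-x_0)|$ in terms of $\|g\|_{L_2[0,1]}$. The case $x_0=0$ is (11), so let $x_0>0$. From now on $T\ge1$ and $x\in[0,x_0]$ are variables.

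*Step 1: equations for the kernel.* Let $\mathbf e(t)$ be a row vector of basis functions of $\mathcal E$. Put

$$\Gamma_{\alpha,\beta}=\int_\alpha^\beta\mathbf e^*\mathbf e,\qquad K_{\alpha,\beta}(s,t)=\mathbf e(s)\,\Gamma_{\alpha,\beta}^{-1}\,\mathbf e(t)^* .$$

This is the reproducing kernel of $\mathcal E$ in $L_2[\alpha,\beta]$. Because $\mathcal E$ is translation invariant, $K$ is unchanged by a common translation of its four arguments. Differentiating $\Gamma^{-1}$ gives the Krein-type equations [15]

$$\partial_\beta K(s,t)=-K(s,\beta)K(\beta,t),\qquad\partial_\alpha K(s,t)=K(s,\alpha)K(\alpha,t).$$

Define

$$u(x,T)=K_{0,T}(-x,0),\quad v(x,T)=K_{0,T}(-x,T),\quad k(x,T)=K_{0,T}(-x,-x),$$

and $a(T)=v(0,T)$. Translation gives $v(x+c,T-c)=K_{c,T}(-x,T)$. Consequently

$$\partial_Tu=-\bar av,\qquad(\partial_x-\partial_T)v=au,\qquad\partial_Tk=-|v|^2. \tag{13}$$

No nonzero element of $\mathcal E$ is square integrable on $(0,\infty)$. Hence $\Gamma_{0,T}^{-1}\to0$ as $T\to\infty$, and $u$ and $k$ tend to zero uniformly on $[0,x_0]$. By (13) and (11),

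$$k(x,T)=\int_T^\infty|v(x,s)|^2ds,\qquad\int_T^\infty|a|^2=k(0,T)\le\frac{n^2}T. \tag{14}$$

*Step 2: an energy estimate.* For $\mu>0$ put

$$W(T)=\int_0^{x_0}e^{-2\mu x}\big(|u|^2+|v|^2\big)\,dx .$$

By (14), the part of $W$ that involves $v$ is integrable in $T$. The other part tends to zero. So $\liminf_{T\to\infty}W(T)=0$.

From (13) and an integration by parts in $x$,

$$-W'\le\int_0^{x_0}e^{-2\mu x}\big(4|a||u||v|-2\mu|v|^2\big)dx+|a|^2-e^{-2\mu x_0}|v(x_0,T)|^2 .$$

The quadratic form in $(|u|,|v|)$ has largest eigenvalue $\omega(|a|^2)$, where $\omega(s)=\sqrt{\mu^2+4s}-\mu$. Put $\Omega(T)=\int_1^T\omega(|a|^2)$. This function is nonnegative, nondecreasing and bounded, because $0\le\omega(s)\le2s/\mu$. We obtain

$$e^{-2\mu x_0}e^{\Omega}|v(x_0,T)|^2\le e^\Omega|a|^2+(e^\Omega W)' .$$

Integrate from $1$ to $T'$, and let $T'\to\infty$ along a sequence on which $W\to0$. By (14),

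$$k(x_0,1)\le n^2\exp\big(2\mu x_0+\Omega(\infty)\big). \tag{15}$$

*Step 3: comparison with the integrators.* Put $D(T)=|a(T)|^2-n^2/T^2$ and $c(T)=\omega'(n^2/T^2)$. Since $\omega$ is concave,

$$\omega(|a|^2)\le\omega(n^2/T^2)+c(T)D(T).$$

The function $c$ is positive, increasing and bounded. By (14), $\int_T^\infty D\le0$ for every $T$. Hence

$$\int_1^\infty cD=c(1)\int_1^\infty D+\int_1^\infty c'(T)\Big(\int_T^\infty D\Big)dT\le0 .$$

It follows that

$$\Omega(\infty)\le\int_1^\infty\Big(\sqrt{\mu^2+4n^2/T^2}-\mu\Big)dT=2n\operatorname{arsinh}\frac{2n}\mu-\sqrt{\mu^2+4n^2}+\mu .$$

Choose $\vartheta>0$ with $\cosh\vartheta=1+2x_0$, and take $\mu=2n/\sinh\vartheta$. The right side becomes $2n\vartheta-2\mu x_0$. Then (15) gives $k(x_0,1)\le n^2e^{2n\vartheta}$. Since $|g(-x_0)|^2\le k(x_0,1)\int_0^1|g|^2$, the proof is complete. ∎

In the setting of (2), Theorem 9 gives

$$|g(0)|\le n\left(\frac{(\sqrt a+\sqrt{a+d})^2}d\right)^n\max_{[a,a+d]}|g|\le n\Big(\frac{4(a+d)}d\Big)^n\max_{[a,a+d]}|g| .$$

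The base in the middle expression is optimal for every ratio $a/d$.

## 5 Conclusion

For state estimation, the genericity measure $r(X)$ of [1] never exceeds $n^2/N+2\delta$, and both coefficients are optimal. When all poles are on the unit circle, the chain of integrators has the weakest guarantee to within half an outlier. The same extremal property gives the exact Nikolskii constant for exponential sums and their exact exponential rate of growth.

Two questions remain open. We have not shown that the integrators exactly minimize the number of outliers that the estimator really corrects. Our bounds on that minimum differ by a factor $6$ in discrete time for large $N$, and by less than $2.2$ in continuous time for large $n$. We also do not know whether polynomials are exactly extremal in Theorem 9 when $x>0$.
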